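# The cost of a projected gradient direction in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected gradient method of Graña Drummond and Iusem for vector optimization solves, at each iteration, a strongly convex subproblem built from the unit vectors of the polar of the ordering cone. We determine how hard this subproblem is. Suppose that the cone lies in $\mathbb R^m$ and is accessed through projections, and that the subproblem is polynomially conditioned. For fixed $\delta\in(0,1)$, a $\delta$-approximate direction costs $(1-\delta)^{-m/2+o(m)}$ projections in the worst case, and polynomially many suffice exactly when $\delta=O(\log m/m)$. A direction which is also scalarization-compatible, as their inexact convergence theorem for convex problems requires, costs $\big(\tfrac14(1-\delta)(3+\delta)\big)^{-m/2+o(m)}$ projections, which is exponential however small $\delta$ is. The lower bounds hold for randomized procedures and linear objectives. For every fixed $\delta>0$, both tasks are NP-hard for polyhedral cones given by generators, and for the sum of the positive semidefinite and nonnegative matrix cones.

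**Key words:** vector optimization, projected gradient methods, inexact directions, ordering cones, oracle complexity, hardness of approximation.

## 1 Introduction

### 1.1 The problem

Let $K\subset\mathbb R^m$ be a *proper* cone, i.e. closed, convex, pointed and with nonempty interior. We write $z\preceq z'$ when $z'-z\in K$, and $z\prec z'$ when $z'-z\in\operatorname{int}(K)$. Let $K^*=\{y:\langle y,z\rangle\ge0\ \forall z\in K\}$. Norms are Euclidean, and $P_S$ is the orthogonal projection onto $S$.

Given a closed convex set $C\subset\mathbb R^n$ and a continuously differentiable $f:\mathbb R^n\to\mathbb R^m$, consider

$$\min\nolimits_K f(x)\quad\text{s.t. } x\in C. \tag{1}$$

A point $x\in C$ is *weakly efficient* if no $x'\in C$ satisfies $f(x')\prec f(x)$. It is *stationary* if no $x'\in C$ satisfies $J_f(x)(x'-x)\prec0$, where $J_f$ is the Jacobian.

### 1.2 Exact and inexact directions

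The method of Graña Drummond and Iusem [12] extends the steepest descent methods of [8] and [13] to problem (1). Put $G=\{y\in K^*:\|y\|=1\}$. At a nonstationary point $x\in C$, with $J=J_f(x)$, $D=C-x$ and a parameter $\beta>0$, the search direction solves

$$\theta=\min_{v\in D}\psi(v),\qquad \psi(v)=\tfrac12\|v\|^2+\beta\max_{y\in G}\langle y,Jv\rangle. \tag{2}$$

Nonstationarity means that $\theta<0$. An Armijo search along this direction completes the iteration.

Two relaxations of (2) appear in Section 4 of [12]. A vector $v\in D$ is *$\delta$-approximate* if

$$\psi(v)\le\delta\theta, \tag{3}$$

and it is *scalarization-compatible*, or *s-compatible*, if

$$v=P_D(-\beta J^ty)\quad\text{for some } y\in\operatorname{conv}(G). \tag{4}$$

With any fixed $\delta\in(0,1]$, condition (3) suffices for stationarity of the cluster points. The theorem on full convergence for $K$-convex $f$ uses both (3) and (4). Later analyses of the exact and inexact methods are given in [10] and [11].

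In [12], $G$ may be any compact set of unit vectors generating $K^*$. Passing to such a subset does not change (3), by Proposition 1 below, and makes (4) more restrictive. Our lower bounds therefore hold for all these choices.

The closing section of [12] asks for a good procedure for solving (2), at least approximately. This is the question that we address.

### 1.3 Known complexity results

Complexity bounds for descent methods in vector optimization, such as the upper bounds in [6] and [9] and the lower bounds in [20], count iterations or gradient evaluations. They do not charge for (2). This is harmless for the nonnegative orthant, where $G$ can be replaced by the canonical basis. We know of no lower bound on the cost of (3) or (4) in terms of access to a general cone.

The closest results belong to computational convexity. For $f$ the identity and $C=\mathbb R^m$, the exact direction is a negative multiple of the incenter of $K$, which has been computed for several special cones in [15]. Computing radii of polytopes is NP-hard in many cases [14], and so is computing cone-constrained singular values [2]. The maximum of the Euclidean norm over a polytope is hard to approximate within any constant factor [3]. For convex bodies given by an oracle, Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits [4] proved that the best polynomial-time approximation factor for the Euclidean diameter has order $\sqrt{m/\log m}$, even with randomization, and obtained related bounds for other radii. We borrow two ideas from that line of work: hiding a random cap, and replacing a ball by an inscribed polytope.

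These results concern optimal values. Since the length of a $\delta$-approximate direction gives a rough estimate of $\theta$, they suggest that (3) is difficult. However, they do not determine its cost. Nor do they exclude a cheap procedure which finds a good ray and leaves the length to the linesearch: the incenter of a symmetric body is known even when its inradius is not. Our lower bounds apply to the ray itself.

### 1.4 The cost of one direction

In our oracle model, a procedure knows $\beta$, $J$ and $D$, and computations with these data are free. It learns about $K$ by submitting points $z$ and receiving $P_K(z)$. One call thus decides whether $z\in K$, and otherwise gives the vector $y=(P_K(z)-z)/\|P_K(z)-z\|$, which satisfies

$$y\in G,\qquad\langle y,z\rangle<0. \tag{5}$$

Projections onto $K^*$ are also available, since $P_{K^*}(z)=z+P_K(-z)$.

We measure the conditioning of (2) by $\kappa=\beta^2\|J\|^2/|\theta|$. Let $N(m,\delta)$ be the least number of calls with which some randomized procedure finds a $\delta$-approximate direction, with probability at least $2/3$, on every instance in $\mathbb R^m$ with $\kappa\le(10m)^4$. Define $N_s(m,\delta)$ in the same way for directions satisfying both (3) and (4). In Sections 2 and 3 we prove that, for fixed $\delta\in(0,1)$,

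$$N(m,\delta)=\Big(\frac1{1-\delta}\Big)^{m/2+O(\sqrt m)},\qquad N_s(m,\delta)=\Big(\frac4{(1-\delta)(3+\delta)}\Big)^{m/2+O(\sqrt m)}. \tag{6}$$

Letting $\delta$ decrease with $m$ makes the first cost polynomial exactly when $\delta=O(\log m/m)$. The second cost never falls below $(4/3)^{m/2-O(\sqrt m)}$. The hard instances have a linear objective and a compact feasible set, so the hypotheses of the convergence theorems in [12] hold.

In Section 4 we dispense with the oracle, and prove NP-hardness for every fixed $\delta>0$ for two explicit families of cones. In Section 5 we show that the exponential cost of (4) can be avoided by damping the direction, without losing convergence in the $K$-convex case.

## 2 Cones given by an oracle: the lower bound

### 2.1 Preliminaries

Define the *depth* of $z\in\mathbb R^m$ as $r(z)=\min_{y\in G}\langle y,z\rangle$. The function $r$ is positively homogeneous and superadditive, and

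$$\psi(v)=\tfrac12\|v\|^2-\beta r(-Jv).$$

Up to sign, $r$ is the oriented distance to $K$ introduced in [16]. We need only the following fact.

**Proposition 1.** *If $z\notin K$ then $r(z)<0$. If $z\in K$ then $r(z)$ is the radius of the largest ball with center $z$ contained in $K$. Both statements remain true if $G$ is replaced by a compact subset which generates $K^*$.*

*Proof.* Since $K^{**}=K$, the ball with center $z$ and radius $s\ge0$ lies in $K$ if and only if $\langle y,z\rangle\ge s$ for every unit vector $y$ in a generating set of $K^*$. □

Let $\tau=\max_{\|u\|=1}r(-Ju)$, which is positive at a nonstationary point. We define the *quality* of $v\ne0$ as

$$\omega(v)=\frac{r(-Jv)}{\tau\|v\|}.$$

It compares the slope along $v$ with the steepest slope, and does not depend on the length of $v$.

**Proposition 2.** *Assume that $D$ contains the ball with center $0$ and radius $\beta\|J\|$. Then $\theta=-\beta^2\tau^2/2$. Moreover:*

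*i) If $v$ satisfies (3) with $\delta\in(0,1]$, then $\omega(v)\ge\sqrt\delta$.*

*ii) If $v$ satisfies (3) and (4) with $\delta\in[0,1]$, then $\omega(v)\ge(1+\delta)/2$.*

*Proof.* Let $u^*$ be a unit vector attaining $\tau$. We have $\psi(v)\ge\frac12\|v\|^2-\beta\tau\|v\|\ge-\beta^2\tau^2/2$, with equality at $\beta\tau u^*$. This point lies in $D$ because $\tau\le\|J\|$, which gives the value of $\theta$.

For $v\neq0$, put $t=\|v\|/(\beta\tau)$. Then (3) reads

$$\omega(v)\ge\tfrac12\,(t+\delta/t). \tag{7}$$

If $\delta>0$ then (3) forces $v\neq0$, and (i) follows from (7).

If (4) holds, the assumption on $D$ gives $v=-\beta J^ty$. Since $y\in\operatorname{conv}(G)$, we have $\|J^ty\|\ge\langle y,-Ju^*\rangle\ge\tau$, so that $t\ge1$. The right hand side of (7) is nondecreasing for $t\ge1$, and (ii) follows. □

We also use the standard estimates for spherical caps.

**Proposition 3.** *Let $p\ge2$, $\eta\in[0,1)$, and let $a$ be uniformly distributed on the unit sphere of $\mathbb R^p$. For every unit vector $w$,*

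$$\frac{(1-\eta^2)^{(p-1)/2}}{\pi p}\le\operatorname{Prob}\{\langle a,w\rangle\ge\eta\}\le\frac{(1-\eta^2)^{(p-1)/2}}2 .$$

*Proof.* Put $h=\sqrt{1-\eta^2}$ and $I(h)=\int_0^hs^{p-2}(1-s^2)^{-1/2}ds$. The probability equals $I(h)/(2I(1))$. Now

$$I(h)=h^{p-1}\int_0^1s^{p-2}(1-h^2s^2)^{-1/2}ds.$$

The last integral lies between $1/(p-1)$ and $I(1)$, and $I(1)\le\pi/2$. □

### 2.2 The cones

Fix $q$ with $22/\sqrt m<q\le1$, and set

$$\eta=q-\frac{22}{\sqrt m},\qquad d=\lceil\sqrt m\,\rceil,\qquad p=m-1-d,\qquad\varepsilon=\frac1{4d\sqrt m}.$$

Note that $m>484$, so that $p\ge m/2$. Write the points of $\mathbb R^m$ as $(t,\xi,w)\in\mathbb R\times\mathbb R^d\times\mathbb R^p$, and define

$$K_0=\Big\{(t,\xi,w):\ \xi\ge0,\ \ \sum_{j=1}^d\xi_j\le\varepsilon t,\ \ \|w\|\le\varepsilon^2t\Big\}.$$

For $i\in\{1,\dots,d\}$ and a unit vector $a\in\mathbb R^p$, let

$$K_{i,a}=\big\{(t,\xi,w)\in K_0:\ \langle a,w\rangle\le\eta\varepsilon^2t+\varepsilon\xi_i\big\}. \tag{8}$$

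The extra inequality removes at most a cap of parameter $\eta$ from each $w$-ball, so it is hard to detect. It removes almost nothing when $\xi_i$ is close to $\varepsilon t$. Thus the cone keeps its inradius almost intact, but the deep points lie near a vertex of the $\xi$-simplex which the procedure does not know.

In the rest of this section $f(x)=x$, $C$ is the closed unit ball, $x=0$ and $\beta=1$. Proposition 2 applies to these data.

**Proposition 4.** *i) Each $K_{i,a}$ is a proper cone, and for it $\tau\ge(1-1/\sqrt m)\,\varepsilon^2$ and $\kappa\le(10m)^4$.*

*ii) Fix $v\neq0$, and draw $i$ and $a$ independently and uniformly. The probability that $v$ has quality at least $q$ for $K_{i,a}$ is at most $0.11$.*

*Proof.* i) The cone is closed and convex. It is pointed because $t>0$ on $K_0\setminus\{0\}$.

Take $\bar u=(1,\bar\xi,0)$, with $\bar\xi_i=\varepsilon-2d\varepsilon^2$ and $\bar\xi_j=\varepsilon^2$ for $j\ne i$. Let $\rho=(1-3d\varepsilon)\varepsilon^2$, and let $(t,\xi,w)$ be within distance $\rho$ of $\bar u$. Then $t\ge1-\varepsilon^2$, $\xi\ge0$, and

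$$\sum_j\xi_j\le\varepsilon-(d+1-\sqrt d)\,\varepsilon^2\le\varepsilon t,\qquad\|w\|\le\rho\le\varepsilon^2t,$$

$$\langle a,w\rangle\le\rho\le\varepsilon^2\big(1-(2d+1)\varepsilon\big)\le\varepsilon\xi_i .$$

So this ball lies in $K_{i,a}$, which is therefore proper. Since $\|\bar u\|\le1+\varepsilon$, we get

$$\tau\ge\frac{\rho}{1+\varepsilon}\ge(1-4d\varepsilon)\varepsilon^2=\Big(1-\frac1{\sqrt m}\Big)\varepsilon^2 .$$

Finally, $\varepsilon\ge1/(8m)$ gives $\kappa=2/\tau^2\le2(22/21)^2(8m)^4\le(10m)^4$.

ii) Write $-v=(t,\xi,w)$. We may assume that $-v\in K_0$, since otherwise the quality is always negative.

Because $\xi\ge0$ and $\sum_j\xi_j\le\varepsilon t$, the event $\xi_i>10\varepsilon t/\sqrt m$ has probability at most $1/10$. The variable $\langle a,w\rangle$ is symmetric, with variance $\|w\|^2/p$. By Chebyshev's inequality, the event $\langle a,w\rangle<-10\|w\|/\sqrt m$ has probability at most $m/(200p)\le1/100$.

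Suppose that neither event occurs and that $-v\in K_{i,a}$. By Proposition 1, the point $-v+r(-v)(0,0,a)$ satisfies the inequality in (8). Hence

$$r(-v)\le\eta\varepsilon^2t+\varepsilon\xi_i-\langle a,w\rangle\le\Big(\eta+\frac{20}{\sqrt m}\Big)\varepsilon^2\|v\|.$$

Together with (i), this gives $\omega(v)\le(q-2/\sqrt m)/(1-1/\sqrt m)<q$. □

### 2.3 The lower bound

**Theorem 1.** *Let $22/\sqrt m<q\le1$. Suppose that, for each cone $K_{i,a}$, a randomized procedure makes at most $N$ calls and returns, with probability at least $1/3$, a direction of quality at least $q$. Then*

$$N>\frac13\Big[1-\Big(q-\frac{22}{\sqrt m}\Big)^2\Big]^{-(m-\sqrt m-3)/2}. \tag{9}$$

*Proof.* Suppose that (9) fails. Since $p-1\ge m-\sqrt m-3$, we have $N\le\frac13(1-\eta^2)^{-(p-1)/2}$.

Fix the random choices of the procedure, and run it with the oracle of $K_0$, allowing at most $N$ calls. This produces at most $N$ answers, all in $K_0$, and possibly an output $v$. Now draw $i$ and $a$ as in Proposition 4(ii).

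An answer $(t,\xi,w)\in K_0$ can lie outside $K_{i,a}$ only if $\langle a,w\rangle>\eta\|w\|$. By Proposition 3, the probability that some answer lies outside $K_{i,a}$ is at most

$$\tfrac N2(1-\eta^2)^{(p-1)/2}\le\tfrac16 .$$

If all the answers lie in $K_{i,a}$, then they are also the projections onto $K_{i,a}$, because $K_{i,a}\subset K_0$. In that case the run with $K_{i,a}$ is identical to the run with $K_0$, and its output is $v$.

By Proposition 4(ii), the procedure succeeds with probability at most $1/6+0.11<1/3$. Averaging over its random choices, we find a pair $(i,a)$ for which the probability of success is less than $1/3$. This is a contradiction. □

## 3 Cones given by an oracle: the upper bound

### 3.1 The procedure

We return to arbitrary $K$, $\beta$, $J$ and $D$ with $\theta<0$. Fix $q$ with $0<q<1-2/m$.

**Proposition 5.** *There is a set $W$ of unit vectors in $\mathbb R^m$, with*

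$$|W|\le1+\pi m^2\ln(3m)\,\big[1-(q+2/m)^2\big]^{-m/2},$$

*such that every unit vector $y$ satisfies $\langle y,w\rangle\ge q+1/m$ for some $w\in W$.*

*Proof.* Take a $(1/m)$-net of the unit sphere with at most $(3m)^m$ points. Let $c$ be the probability in Proposition 3 for $p=m$ and $\eta=q+2/m$. Draw $\ell$ independent uniform unit vectors, where $\ell$ is the least integer larger than $m\ln(3m)/c$.

Since $(3m)^me^{-c\ell}<1$, there is a draw in which every point of the net has inner product at least $q+2/m$ with one of these vectors. Let $W$ be that draw. The bound on $|W|$ follows from Proposition 3. □

The set $W$ depends only on $m$ and $q$. The procedure is a deterministic cutting plane method. It starts by submitting a nonzero vector and its negative. One of them lies outside $K$, so (5) gives some $y^0\in G$. Put $Y_0=\{y^0\}$. Round $j$ consists of the following two steps.

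a) Compute the minimizer $v^j$ and the minimum $\theta_j$, over $D$, of

$$\psi_j(v)=\tfrac12\|v\|^2+\beta\max_{y\in Y_j}\langle y,Jv\rangle .$$

Let $s_j=\min_{y\in Y_j}\langle y,-Jv^j\rangle$.

b) Submit the points $-Jv^j-(1-1/m)s_jw$, for $w\in W$. If all of them lie in $K$, stop. Otherwise take one which does not, and obtain $Y_{j+1}$ by adding to $Y_j$ the corresponding vector (5).

### 3.2 Analysis of the procedure

Put $M=\beta\|J\|$. Since $Y_j\subset G$, we have $\psi_j\le\psi$, so that $\theta_j\le\theta<0$.

The optimality conditions in step (a) give $\bar y^j\in\operatorname{conv}(Y_j)$ such that

$$v^j=P_D(-\beta J^t\bar y^j),\qquad\langle\bar y^j,-Jv^j\rangle=s_j. \tag{10}$$

Since $0\in D$, (10) implies $\|v^j\|^2\le\beta s_j\le M\|v^j\|$. As $|\theta_j|=\beta s_j-\frac12\|v^j\|^2$, we obtain

$$\|v^j\|\le M,\qquad\|v^j\|^2\le\beta s_j,\qquad|\theta_j|\le\beta s_j,\qquad|\theta_j|\le M^2/2. \tag{11}$$

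The next estimate follows the usual analysis of bundle methods (see e.g. [17]).

**Proposition 6.** *The procedure stops after at most $1+13\kappa m^2$ rounds.*

*Proof.* Suppose that it does not stop in round $j$. By (5), the new vector $y$ satisfies $\langle y,-Jv^j\rangle<(1-1/m)s_j$. Hence, by (11),

$$\psi_{j+1}(v^j)\ge\theta_j+\beta s_j/m\ge\theta_j+|\theta_j|/m. \tag{12}$$

Let $\Delta=\theta_{j+1}-\theta_j$. Since $\psi_{j+1}\ge\psi_j$ and $\psi_j$ is strongly convex with modulus $1$, we have $\Delta\ge\frac12\|v^{j+1}-v^j\|^2$. Also, $\Delta\le|\theta_j|\le M^2/2$.

The function $\psi_{j+1}$ is $2M$-Lipschitz on the ball of radius $M$, which contains $v^j$ and $v^{j+1}$. So (12) gives

$$\frac{|\theta_j|}m\le\Delta+2M\sqrt{2\Delta}\le\frac5{\sqrt2}M\sqrt\Delta .$$

It follows that

$$\frac1{|\theta_{j+1}|}-\frac1{|\theta_j|}\ge\frac\Delta{\theta_j^2}\ge\frac2{25M^2m^2}.$$

Since $0<1/|\theta_j|\le1/|\theta|$ for all $j$, there are at most $25\kappa m^2/2$ such rounds. □

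**Theorem 2.** *Let $0<q<1-2/m$ and $\theta<0$. The procedure stops after*

$$O\Big(\kappa\,m^4\log m\,\big[1-(q+2/m)^2\big]^{-m/2}\Big)$$

*calls, with an absolute implied constant. Its last iterate $v$ has the following properties.*

*i) $v$ is s-compatible.*

*ii) $qv$ is $q^2$-approximate.*

*iii) If $q>1/2$, then $v$ is $(2q-1)$-approximate.*

*Proof.* The number of calls follows from Propositions 5 and 6, since $\kappa\ge2$ by (11). Item (i) is contained in (10).

Let $j$ be the last round, and write $s=s_j>0$. Given $y\in G$, choose $w\in W$ with $\langle y,w\rangle\ge q+1/m$. The point submitted for this $w$ lies in $K$, so that

$$\langle y,-Jv\rangle\ge(1-1/m)(q+1/m)\,s\ge qs.$$

Thus $r(-Jv)\ge qs$. The point $qv$ lies in $D$, and

$$\psi(qv)\le q^2\big(\tfrac12\|v\|^2-\beta s\big)=q^2\theta_j\le q^2\theta,$$

which proves (ii). For (iii), (11) gives

$$\psi(v)\le\tfrac12\|v\|^2-q\beta s=(2q-1)\theta_j-(1-q)\big(\beta s-\|v\|^2\big)\le(2q-1)\theta.\qquad\square$$

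The two relations between $q$ and $\delta$ in Theorem 2 are exactly those in Proposition 2. Therefore the bounds meet.

**Theorem 3.** *i) For each fixed $\delta\in(0,1)$, both formulas in (6) hold as $m\to\infty$.*

*ii) Given $\{\delta_m\}\subset(0,1)$, $N(m,\delta_m)$ is bounded by a polynomial for large $m$ if and only if $\delta_m=O(\log m/m)$.*

*iii) $N_s(m,\delta)\ge(4/3)^{m/2-O(\sqrt m)}$, uniformly in $\delta\in[0,1]$.*

*Proof.* i) Take $q=\sqrt\delta$ for $N$, and $q=(1+\delta)/2$ for $N_s$. Propositions 2 and 4(i), together with Theorem 1, give the lower bound $(1-q^2)^{-m/2+O(\sqrt m)}$. Theorem 2 gives the upper bound $(1-q^2)^{-m/2}m^{O(1)}$. For the second value of $q$, we have $1-q^2=(1-\delta)(3+\delta)/4$.

ii) If $\delta_m=O(\log m/m)$, the bound of Theorem 2 with $q=\sqrt{\delta_m}$ is polynomial. Otherwise $m\delta_m/\log m\to\infty$ along a subsequence. Along it, (9) gives $\ln N(m,\delta_m)\ge(\frac12-o(1))\,m\delta_m$, which is not $O(\log m)$.

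iii) Use Proposition 2(ii), and Theorem 1 with $q=1/2$. □

## 4 Explicit cones

We now work in the Turing model, with rational data, and consider two families of proper cones.

**(A)** The cones $\mathcal S^p_++\mathcal N^p$ in the space of symmetric $p\times p$ matrices, with the trace inner product. Here $\mathcal S^p_+$ consists of the positive semidefinite matrices and $\mathcal N^p$ of the entrywise nonnegative ones. The polar cone is $\mathcal S^p_+\cap\mathcal N^p$.

**(B)** The proper polyhedral cones, given by a list of integer generators.

Membership in these cones is a semidefinite or a linear feasibility problem. Family (A) has just one cone for each $p$, so the difficulty will lie entirely in the Jacobian.

### 4.1 Preliminaries

We use the following standard consequence of the PCP theorem [1] and the parallel repetition theorem [19]; see [7] for the regularity of the graph.

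*Label cover.* For every $\mu>0$ there are a finite set $\Sigma$ and a polynomial-time algorithm which transforms a Boolean formula $F$ into a bipartite graph $(U,U',E)$ and maps $\pi_e:\Sigma\to\Sigma$, $e\in E$. All vertices of $U$ have the same positive degree. A labeling $\ell:U\cup U'\to\Sigma$ *satisfies* the edge $e=(u,u')$ if $\pi_e(\ell(u))=\ell(u')$. If $F$ is satisfiable, some labeling satisfies all the edges. Otherwise, no labeling satisfies more than $\mu|E|$ edges.

**Proposition 7.** *Fix an integer $\Gamma\ge2$. From a formula $F$ one can compute in polynomial time an integer matrix $A$ with $p$ columns, and a partition of $\{1,\dots,p\}$ into $L\ge\Gamma$ blocks, with the properties below. Denote by $\mathbf 1_u$ the indicator vector of block $u$, and put*

$$\Pi=\{y\in\mathbb R^p:\ y\ge0,\ \ \langle\mathbf 1_u,y\rangle\le1\ \ \forall u,\ \ \|Ay\|_\infty\le1\}.$$

*i) All the differences $\mathbf 1_u-\mathbf 1_{\tilde u}$ are rows of $A$.*

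*ii) If $F$ is satisfiable, some $y\in\{0,1\}^p$, with exactly one $1$ in each block, satisfies $Ay=0$.*

*iii) If $F$ is not satisfiable, then $\|y\|^2\le L/\Gamma$ for all $y\in\Pi$.*

*Proof.* Use label cover with $\mu=1/(8\Gamma^2)$. Taking disjoint copies, we may assume that $L=|U|\ge\Gamma$. The coordinates of $y$ are $y(u,a)$, for $u\in U$ and $a\in\Sigma$, and each $u$ determines a block. For $e=(u,u')$ and $b\in\Sigma$, put

$$y_e(b)=\sum_{a:\ \pi_e(a)=b}y(u,a).$$

The rows of $A$ are those listed in (i), together with the linear forms $4\Gamma\,(y_e(b)-y_{e'}(b))$, for all $b$ and all edges $e,e'$ with a common endpoint in $U'$. The indicator vector of a labeling which satisfies all the edges proves (ii).

For (iii), suppose that $y\in\Pi$ and $\|y\|^2>L/\Gamma$. Let $\ell(u)$ maximize $y(u,\cdot)$, and call $u$ *heavy* if $y(u,\ell(u))\ge1/(2\Gamma)$. Since $\|y\|^2\le\sum_uy(u,\ell(u))$, more than $L/(2\Gamma)$ vertices are heavy.

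For each nonisolated $u'\in U'$, fix an incident edge $e'$, and list the labels $b$ with $y_{e'}(b)\ge1/(4\Gamma)$. There are at most $4\Gamma$ of them. If $u$ is heavy and $e=(u,u')$, then $b=\pi_e(\ell(u))$ satisfies $y_e(b)\ge1/(2\Gamma)$. As $\|Ay\|_\infty\le1$, this $b$ is on the list of $u'$.

Choose $\ell(u')$ uniformly from its list, or arbitrarily if there is no label on it. The expected fraction of satisfied edges exceeds $1/(8\Gamma^2)$. Hence $F$ is satisfiable. □

**Proposition 8.** *Fix an integer $\Gamma\geq 4$ and one of the families (A), (B). From a formula $F$ one can compute in polynomial time a cone $K$ in that family and an integer point $z\in K$ such that $1\le r(z)\le2$ if $F$ is satisfiable, and $r(z)\ge\sqrt\Gamma/2$ otherwise.*

*Proof.* We use the data of Proposition 7.

*Family (A).* Let

$$Z=\sum_u\mathbf 1_u\mathbf 1_u^t+L\,A^tA .$$

Then $Z\in\mathcal S^p_+$ and $Z-I\in K$. So, for all $Y\in K^*$,

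$$\langle Z,Y\rangle\ge\operatorname{tr}Y\ge\|Y\|, \tag{13}$$

where $\|Y\|$ is the Frobenius norm. Thus $r(Z)\ge1$.

If $F$ is satisfiable, take $y$ as in Proposition 7(ii). Then $Y=yy^t/L$ belongs to $G$ and $\langle Z,Y\rangle=1$, so that $r(Z)=1$.

Suppose that $F$ is not satisfiable. We claim that

$$y^tZy\ge\tfrac\Gamma4\|y\|^2\qquad\text{for all } y\ge0. \tag{14}$$

By homogeneity we may assume that $y^tZy=L/4$. Then $\|Ay\|\le1/2$, and some block of $y$ has sum at most $1/2$. By Proposition 7(i), every block has sum at most $1$. Hence $y\in\Pi$, and (14) follows from Proposition 7(iii).

Now take $Y\in K^*$, with largest eigenvalue $\lambda$. By the Perron–Frobenius theorem, $\lambda$ has a unit eigenvector $y\ge0$. Both $Z$ and $Y-\lambda yy^t$ are positive semidefinite, so (14) gives $\langle Z,Y\rangle\ge\Gamma\lambda/4$. Multiplying by the first inequality in (13), we get

$$\langle Z,Y\rangle^2\ge\tfrac\Gamma4\,\lambda\operatorname{tr}Y\ge\tfrac\Gamma4\|Y\|^2 .$$

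Therefore $r(Z)\ge\sqrt\Gamma/2$.

*Family (B).* Let $K\subset\mathbb R\times\mathbb R^p$ be generated by the vectors $(0,e_j)$, $(1,-\mathbf 1_u)$ and $(1,\pm A_l)$, where the $e_j$ form the canonical basis and the $A_l$ are the rows of $A$. Then $K^*$ is the cone generated by $\{1\}\times\Pi$. Since $\Pi$ is a polytope with nonempty interior, $K^*$ is proper, and hence so is $K$.

For $z=(\lceil\sqrt{L+1}\,\rceil,0)$ we have

$$r(z)=\frac{\lceil\sqrt{L+1}\,\rceil}{\big(1+\max_{y\in\Pi}\|y\|^2\big)^{1/2}} .$$

The maximum never exceeds $L$, and it equals $L$ if $F$ is satisfiable. In that case $1\le r(z)\le2$. Otherwise the denominator is at most $(2L/\Gamma)^{1/2}$, so that $r(z)\ge\sqrt{\Gamma/2}$. □

We also need to combine instances. Given points $z_i\in K_i$, $1\le i\le d$, of depths $r_i$, define $z_1\oplus\dots\oplus z_d$ as follows. In family (A) it is the block diagonal matrix, regarded as a point of the cone of the corresponding size. In family (B) it is the tuple, regarded as a point of the product cone.

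**Proposition 9.** *In both families, $r(z_1\oplus\dots\oplus z_d)=\min_ir_i$.*

*Proof.* An element of $K_i^*$, extended by zeros, lies in $K^*$. This gives the inequality "$\le$".

Conversely, take $y\in K^*$, and let $y_i\in K_i^*$ be its components, or its diagonal blocks. Then

$$\langle y,z_1\oplus\dots\oplus z_d\rangle\ge\Big(\min_ir_i\Big)\sum_i\|y_i\|,$$

so it suffices to check that $\|y\|\le\sum_i\|y_i\|$. This is clear in family (B). In family (A), write $y=R^tR$ with $R=[R_1\ \cdots\ R_d]$. Then $\|y\|=\|RR^t\|\le\sum_i\|R_iR_i^t\|=\sum_i\|y_i\|$. □

### 4.2 Hardness of finding a direction

A procedure which returns a direction does not tell us its slope. We will instead use the direction to discard one of several formulas, and then prune a search tree, in the manner of [18].

**Theorem 4.** *Fix $q\in(0,1]$, an integer $d>16/q^2$, and one of the families (A), (B). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a direction of quality at least $q$ for all cones in that family and all linear objectives in $d$ variables with $\tau>0$.*

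*Consequently, unless $\mathrm P=\mathrm{NP}$, neither of the following can be computed in polynomial time, even for linear $f$ and $C$ a box:*

*i) a $\delta$-approximate direction, for any fixed $\delta\in(0,1]$;*

*ii) an s-compatible direction with $\psi(v)\le0$.*

*Proof.* Suppose that such an algorithm exists. Given formulas $F_1,\dots,F_d$, apply Proposition 8 with $\Gamma=4^{d+1}$. We obtain points $z_i$ whose depths satisfy $1\le r_i\le2$ if $F_i$ is satisfiable, and $r_i\ge2^d$ otherwise. Let

$$f(x)=-\big(2^{-1}x_1z_1\oplus\dots\oplus2^{-d}x_dz_d\big).$$

If some $v_i$ is negative, then $-Jv\notin K$, because its $i$-th block lies outside the pointed cone $K_i$. For $v\ge0$, Proposition 9 gives $r(-Jv)=\min_i2^{-i}r_iv_i$. Hence

$$\tau=\Big(\sum_{i=1}^d4^i/r_i^2\Big)^{-1/2}>0 .$$

Let $v$ be the output of the algorithm, and choose an index $i_0$ which minimizes $|v_i|$. We claim that, if some formula is satisfiable, then one remains so after deleting $F_{i_0}$.

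Let $j$ be the largest index of a satisfiable formula. Then

$$\tau^{-2}\le\sum_{i\le j}4^i+\sum_{i>j}4^{i-d}\le4^{j+1}.$$

Since $v$ has quality at least $q$,

$$2^{1-j}v_j\ge r(-Jv)\ge q\,2^{-j-1}\|v\|.$$

Thus $v_j\ge q\|v\|/4>\|v\|/\sqrt d\ge|v_{i_0}|$. So $j\ne i_0$, which proves the claim.

To decide whether a formula $F$ is satisfiable, start with the list $\{F\}$ and process the variables one at a time. Replace each formula on the list by its two restrictions with respect to the current variable. While the list has at least $d$ members, select $d$ of them and delete one as above.

The list contains a satisfiable formula if and only if $F$ is satisfiable. Each variable requires at most $d$ deletions, and at the end the list consists of constants. Hence $\mathrm P=\mathrm{NP}$.

For (i) and (ii), take $x=0$, $\beta=1$, and a box $C$ containing the ball of radius $\|J\|$ around $0$. By Proposition 2, the directions in question have quality at least $\sqrt\delta$ and $1/2$, respectively. □

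## 5 Damped directions

Theorem 3(iii) shows that the hypothesis of the inexact convex theorem in [12] cannot be met with polynomially many calls. The obstruction is the normalization in (4), which prevents the direction from being short.

The vector $qv$ of Theorem 2(ii) is not subject to this obstruction. For $m\ge5$ and $q=1/\sqrt m$, it is obtained with $O(\kappa m^4\log m)$ calls. We now adapt the quasi-Fejér argument of [12] to show that it serves the same purpose.

Let $\{\alpha_k\}$ be positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Fix $q\in(0,1]$, $\sigma\in[0,1)$ and $x^0\in C$. Put $J_k=J_f(x^k)$ and $\beta_k=\alpha_k/\|J_k\|$. Take a $q^2$-approximate direction at $x^k$ of the form

$$v^k=q\,P_{C-x^k}(-\beta_kJ_k^ty^k),\qquad y^k\in\operatorname{conv}(G).$$

Set $x^{k+1}=x^k+\gamma_kv^k$, where $\gamma_k$ is the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that

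$$f(x^k+\gamma v^k)\preceq f(x^k)+\sigma\gamma J_kv^k .$$

Such a $\gamma$ exists because $J_kv^k\prec0$.

**Theorem 5.** *Assume that $f$ is $K$-convex, that no iterate is stationary, and that $T=\{z\in C:f(z)\preceq f(x^k)\ \forall k\}$ is nonempty. Then $\{x^k\}$ converges to a weakly efficient point.*

*Proof.* The point $x^{k+1}$ is a convex combination of $x^k$ and $P_C(x^k-\beta_kJ_k^ty^k)$, the latter with weight $q\gamma_k$. By $K$-convexity, $J_k(z-x^k)\preceq f(z)-f(x^k)$. Since $P_C$ is nonexpansive, we get, for $z\in T$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\alpha_k^2-2q\gamma_k\beta_k\,r\big(f(x^k)-f(z)\big). \tag{15}$$

The depth in (15) is nonnegative, so $\{x^k\}$ is bounded. Its cluster points lie in $T$, because $\{f(x^k)\}$ is $K$-decreasing. Applying (15) to a cluster point, we see that the whole sequence converges to some $x^*\in T$ (cf. [5]).

Suppose that $f(z)\prec f(x^*)$ for some $z\in C$. Then $z\in T$. With $\mu=r(f(x^*)-f(z))>0$ and $R=\sup_k\|z-x^k\|$, we have

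$$r\big(-J_k(z-x^k)\big)\ge r\big(f(x^k)-f(z)\big)\ge\mu .$$

In particular, $\|J_k\|\ge\mu/R$. As $\{\|J_k\|\}$ is also bounded above, $\beta_k$ and $\alpha_k$ have the same order. So (15) gives $\sum_k\gamma_k\alpha_k<\infty$.

For large $k$, the vector $(\beta_k\mu/R^2)(z-x^k)$ is feasible in (2). It shows that the optimal value at $x^k$ is at most $-\beta_k^2\mu^2/(2R^2)$. By (3), and since $\|v^k\|\le\alpha_k$, there is $c>0$ such that

$$r(-J_kv^k)\ge\frac{q^2\mu^2}{2R^2}\,\beta_k\ge c\|v^k\|.$$

On the other hand, $f(x^k+v^k)-f(x^k)-J_kv^k=o(\|v^k\|)$, by continuous differentiability. By Proposition 1, $\gamma_k=1$ for large $k$. This contradicts $\sum_k\alpha_k=\infty$. □

## 6 Final remarks

Theorems 1 and 4 are stated in terms of quality, so they apply beyond the projected gradient method. They cover any rule which guarantees a fixed fraction of the steepest slope, including (2) in the unconstrained method of [13]. They also show that minimizing the oriented distance from $f(x)$ to $-K$, with $f$ linear and $x$ in the unit ball, is intractable within every constant factor, although it is a convex problem.

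Our bounds concern directions defined by generators of Euclidean length one. They do not say that finding a weakly efficient point is hard. If $G$ is replaced by a base $\{y\in K^*:\langle y,e\rangle=1\}$ with $e\in\operatorname{int}(K)$, as in [6], the maximum in (2) becomes $\min\{t:Jv\preceq te\}$, and the subproblem is an ordinary conic program. Its solution then depends on $e$. By Theorem 1, no rule which selects $e$ and solves this program with subexponentially many calls can guarantee a fixed fraction of the Euclidean steepest slope for all cones.

Two questions remain. We have not optimized the dependence on $\kappa$ in Theorem 2, which matters near stationary points. We also do not know whether, for the explicit cones of Section 4, hardness extends from constant tolerances down to the oracle threshold $\log m/m$.
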